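# On the Limits of Label Noise with Learning Rate Annealing: Feature Reversal in Wide Networks Trained to Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Ren and Du give a separation in favor of label noise SGD with learning rate annealing on the two-feature distribution of Li, Wei and Ma. They obtain test error $\tilde O(p^{3/2})$ against $\Omega(p)$, where $p$ is the fraction of examples that carry only the linear feature. Their algorithm halts at a prescribed training loss. We determine what label noise achieves when the annealed phase is instead run to convergence, for the same two-branch ReLU network in the wide (kernel) regime. We compute the exact limit of the classification error as the dimension grows. As $p\to0$, this limit has a sharp threshold at flipping probability $\delta^\star\approx0.04$. Above the threshold the error is $e^{-\Theta(1/p)}$, and we find the exponent. Below it, the network fits every training label but learns the linear feature *with the wrong sign*, and the error stays above a constant. This lower bound persists when the flipping probability tends to zero, however quickly, whereas noise-free training has error at most $p+o(1)$. Changing the law of one scalar in the distribution brings the error arbitrarily close to $1$.

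## 1. Introduction

An overparameterized network can fit its training set in many ways, so its test error depends on which fit the optimizer selects. Injected label noise and a decaying learning rate are two standard ways to influence that selection. We ask how much their combination can deliver, and whether the benefit survives continued training.

Most theory for label noise describes its benefits. Blanc et al. [1], Damian et al. [4] and Li et al. [15] show that it moves SGD towards flat minimizers. Generalization gains have been proved for sparse regression [9], low signal-to-noise classification [10] and matrix sensing [21]. Analyses of its harms [2, 8] usually concern labels that are corrupted once and then memorized. Here the dataset is clean and the flips are redrawn at each step, which amounts to label smoothing in expectation. The closest negative result is that of Chidambaram and Ge [3], who show that label smoothing makes linear models suppress high-variance features. Relatedly, prolonged Mixup training can hurt generalization [17], and one branch of a late-fusion network can fail to learn [11].

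For the learning rate, Li, Wei and Ma [14] construct a distribution with a linear and a nonlinear feature on which a large initial rate, combined with Gaussian gradient noise, improves generalization. Nakkiran [19] gives a convex example. Wei, Ren and Du [22] replace the Gaussian noise by label flips of probability $\delta=1/\mathrm{poly}(d)$. They state an $\tilde O(p^{3/2})$ error bound when label noise and annealing are both used, and an $\Omega(p)$ bound when either is dropped. Both [14] and [22] evaluate the network at the first time its training loss reaches a target.

In this work, we find the exact error in the setting of [22] when a sufficiently wide network is trained to convergence. The answer does not depend on the first phase of training. With constant noise above a threshold, the rate $p^{3/2}$ improves to $e^{-\Theta(1/p)}$, and no fixed noise level does better. With the vanishing noise assumed in [22], the separation reverses: label noise gives constant error, while noise-free training gives error at most $p+o(1)$. Their guarantee therefore cannot be extended to the converged network.

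The cause is that label noise gives the loss a finite optimal margin $M$. The nonlinear feature has a random amplitude $\alpha\in[0,1]$, so its branch contributes a margin $\alpha G$, and faint examples force the slope $G$ to be large. On an example with both features, the other branch must then contribute $M-\alpha G$. This is negative on average once $G>2M$, and the network generalizes that average to new examples. To our knowledge, this reversal of a perfectly predictive feature by label noise has not been shown before.

## 2. Preliminaries

**Data Distribution** We use the distribution of [14, 22]. The label $y$ is uniform on $\{\pm1\}$, and $x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^d$. The linear feature $\mathcal P$ is
$$x_1=\frac{y\,(s\,w^\star+\xi)}{\sqrt d},\qquad s=1+|\mathcal N(0,1)|,$$
where $w^\star$ is a unit vector and $\xi$ is a standard Gaussian vector orthogonal to it. The nonlinear feature $\mathcal Q$ is $x_2=\alpha v$. Here $v=z$ if $y=1$, and $v$ is uniform on $\{z+\zeta,z-\zeta\}$ if $y=-1$, with $\|z\|=1$, $\|\zeta\|=r$ and $z\perp\zeta$. The variables $s,\xi,\alpha$ and $(y,v)$ are independent.

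Independently, we set $x_2=0$ with probability $p$, set $x_1=0$ with probability $q$, and otherwise keep both features. The *standard law* of the amplitude $\alpha$ is uniform on $[0,1]$. We draw $N$ independent training examples $(x^{(i)},y_i)$.

**Parameterization** As in [14, 22], the network has one branch for each feature:
$$f_U(x)=h_W(x_1)+g_V(x_2)=\sum_{j\le m/2}u_j[W_jx_1]_++\sum_{j>m/2}u_j[V_jx_2]_+ .$$
The $u_j$ are independent, uniform on $\{\pm m^{-1/2}\}$, and never trained. The entries of $U=(W,V)$ start as independent $\mathcal N(0,\tau_0^2)$ variables.

**Loss Function** Let $\ell(u)=\log(1+e^{-u})$ and $\varphi(u)=-\ell'(u)=1/(1+e^u)$. The training loss is $\hat L(U)=\frac1N\sum_i\ell(y_if_U(x^{(i)}))$, and the test error is $\mathrm{Err}(U)=\Pr_{x,y}[yf_U(x)\le0]$. Flipping a label with probability $\delta$ gives the expected loss
$$\bar\ell(u)=(1-\delta)\ell(u)+\delta\ell(-u)=\ell(u)+\delta u .$$
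For $0<\delta<1/2$, define $M$, $G$ and $\rho$ by
$$M=\log\frac{1-\delta}{\delta},\qquad \mathbb E[\alpha\varphi(\alpha G)]=\delta\,\mathbb E\alpha,\qquad \rho(\delta)=\frac MG. \tag{1}$$
Thus $M$ minimizes $\bar\ell$, and $G$ minimizes $\gamma\mapsto\mathbb E\bar\ell(\alpha\gamma)$.

**Additional Notations** "With high probability" means with probability tending to one as $d\to\infty$. The symbols $o_P$ and $O_P$ refer to the same limit, and $\tilde O$ hides powers of $\log d$. We write $\bar s=\mathbb Es=1+\sqrt{2/\pi}$ and note that $\mathbb Es^2=2\bar s$.

## 3. Main Results

### 3.1. Training Algorithms

Both algorithms use the update
$$U_{t+1}=U_t-\eta_t\nabla_U\,\ell\big(\tilde y_tf_{U_t}(x^{(i_t)})\big).$$
Here $i_t$ is uniform on $[N]$, and $\tilde y_t$ is $y_{i_t}$, possibly flipped. The gradient may also be averaged over a mini-batch of independent draws.

**Label noise SGD with annealing, run to convergence (LNSGD-C).** Phase 1 is any finite sequence of such steps. Its learning rates, batch sizes and flipping probabilities may be chosen adaptively, provided that the learning rates sum to at most a deterministic number $S_1$. Phase 2 takes $T$ steps with learning rate $\eta_2$ and flipping probability $\delta$. We put $S=S_1+\eta_2T$.

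**Noise-free SGD, run to convergence (SGD-C).** No label is flipped. Training stops when $\hat L\le\epsilon$ for the first time.

In particular, Phase 1 may contain an entire run of the algorithm LNSGD-LS of [22].

### 3.2. Assumptions

Below, $C$ is a sufficiently large absolute constant.

**Assumption 1 (Overparameterization)** *We have $\tau_0\to0$. The width satisfies $m\ge(dS/(\delta\tau_0))^C$ for LNSGD-C and $m\ge(d/(\epsilon\tau_0))^C$ for SGD-C.*

**Assumption 2 (Data Generation)** *The numbers $p,q>0$ are fixed, with $p+q<1$. We take $N=\lfloor d/(2p)\rfloor$, $r=d^{-3/4}$ and $d\to\infty$. The amplitude has a fixed law on $(0,1]$ with $\Pr[\alpha\le a]=O(a)$.*

These are the scalings of [14, 22]. Limits in $p$ are always taken after the limit in $d$.

**Assumption 3 (Hyperparameters)** *For LNSGD-C, $\delta\in(0,1/2)$ is fixed or tends to zero, $\eta_2\le(\delta/d)^C$, and $\eta_2T\ge(d/\delta)^C(1+S_1)$. For SGD-C, $0<\epsilon\le N^{-2}$ and all learning rates lie in $[\eta_2,1/4]$ for some $\eta_2>0$.*

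If $1/\delta$, $1/\tau_0$ and $S_1$ are polynomial in $d$, then polynomial $m$ and $T$ suffice for LNSGD-C.

### 3.3. Main Theorems

Assumptions 1–3 apply throughout, and $\mathrm{Err}$ denotes the error of the final iterate. Set
$$\psi=\frac{1-q}{2p},\qquad \omega=\frac{\psi-2+\sqrt{\psi^2+4}}2,\qquad \nu=\frac12\left(\frac{\psi+2}{\sqrt{\psi^2+4}}-1\right).$$
Let $\alpha'$ be $0$ with probability $p/(1-q)$ and distributed as $\alpha$ otherwise. Let $Z\sim\mathcal N(0,1)$, and take $\alpha,\alpha',s,Z$ independent. For $\rho\ge0$ define
$$\theta=\frac{\omega\bar s}{1+2\omega\bar s}\,(\rho-\mathbb E\alpha'),\qquad \sigma^2=\nu\,\mathbb E(\rho-\alpha'-\theta s)^2,$$
$$\mathcal E(\rho,p)=p\Pr[\theta s+\sigma Z<0]+(1-p-q)\Pr[\alpha+\theta s+\sigma Z<0]. \tag{2}$$

**Theorem 4 (Exact error)** *Fix $\delta\in(0,1/2)$. With high probability LNSGD-C classifies every training example correctly, and $\mathrm{Err}\to\mathcal E(\rho(\delta),p)$ in probability. The two probabilities in (2) are the limiting errors on examples with only $\mathcal P$ and on examples with both features, respectively.*

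The number $\theta$ is the normalized weight that the network gives to the linear feature. Its sign produces a phase transition.

**Theorem 5 (Sharp threshold)** *For the standard law, $\rho(\delta)$ increases strictly from $0$ to $2/3$ on $(0,1/2)$. Let $\delta^\star\approx0.040$ solve $\rho(\delta^\star)=1/2$. Fix $\delta$ and $q$, and write $\rho=\rho(\delta)$.*

*(a) If $\delta<\delta^\star$, the limiting error on examples with only $\mathcal P$ tends to $1$ as $p\to0$, and*
$$\lim_{p\to0}\mathcal E(\rho,p)=(1-q)\,\mathbb E\min\Big\{1,\frac{(1-2\rho)s}4\Big\}>0 .$$

*(b) If $\delta>\delta^\star$, then*
$$\lim_{p\to0}\,p\log\frac1{\mathcal E(\rho,p)}=\frac{1-q}{8\big(1-\sqrt{2/\pi}\big)+\dfrac{16}{3(2\rho-1)^2}} .$$
*The supremum of this exponent over $\delta$ is $(1-q)/(56-8\sqrt{2/\pi})\approx(1-q)/49.6$.*

The next theorem covers every choice $\delta=1/\mathrm{poly}(d)$.

**Theorem 6 (Vanishing label noise)** *For the standard law, let $\delta>0$ tend to zero at any rate. Then LNSGD-C has training loss $O_P(\sqrt\delta)$ and, with high probability, zero training error. Nevertheless:*

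*(a) There is $p_1(q)>0$ such that, for $p\le p_1(q)$, with high probability $\mathrm{Err}\ge(1-q)/9$.*

*(b) If also $\delta d^2\to\infty$, then $\mathrm{Err}\to\mathcal E(0,p)$ in probability, and*
$$\lim_{p\to0}\mathcal E(0,p)=(1-q)\,\mathbb E\min\{1,s/4\}\approx0.449\,(1-q).$$

In case (b) with small $p$, the network errs on about $45\%$ of the examples that contain both features, although either feature alone determines the label. This does not happen without label noise.

**Theorem 7 (No label noise)** *For the standard law, SGD-C stops with high probability, and $\mathrm{Err}\le p+o_P(1)$.*

Finally, another amplitude law makes the converged network far worse than random guessing.

**Theorem 8 (Error close to one)** *Fix $\varepsilon\in(0,1/2)$ and take $q=\varepsilon$. Let $\alpha=1$ with probability $\varepsilon$ and $\alpha=\varepsilon/4$ otherwise. For every sufficiently small fixed $\delta$, we have $\liminf_{p\to0}\mathcal E(\rho(\delta),p)\ge1-2\varepsilon$.*

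## 4. Discussion and Future Work

At convergence, a wide network trained with label noise forgets the order in which it learned the features. For a given distribution, its limiting error is decided by the ratio $\rho$ of two margins. Our theorems concern late iterates, so they neither use nor contradict the bound of [22] at the first time the loss target is met. They show that the stopping rule is indispensable to that bound. In particular, it cannot be replaced by the requirement that the training loss be small.

The proofs rely on the two separate branches, the absence of biases, and the kernel regime. The training margins in Lemma 12 need only the first two properties and the ability to interpolate. Whether the reversal also reaches test examples when the kernel changes during training remains open, as does the exact time at which it begins.

## Appendix A. Additional Notations and Outline

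Let $\mathcal M_1=\{i:x_1^{(i)}\ne0\}$ and $n=|\mathcal M_1|$, so that $n/d\to\psi$. For each of the three directions $v$, let $y_v$ be its label and let $I_v$ index the examples with $x_1=0$ and direction $v$. With high probability each $I_v$ has size $\Theta(N)$. An example with $x_2=0$ is given amplitude $0$.

Write $\vartheta=U-U_0$, with the Frobenius norm. Let $\phi(x)=(\phi_1(x_1),\phi_2(x_2))=\nabla f_{U_0}(x)$, and define
$$f^{\rm lin}_\vartheta(x)=f_{U_0}(x)+\langle\phi(x),\vartheta\rangle=h^{\rm lin}_\vartheta(x_1)+g^{\rm lin}_\vartheta(x_2),\qquad \bar L(\vartheta)=\frac1N\sum_i\bar\ell\big(y_if^{\rm lin}_\vartheta(x^{(i)})\big).$$
Both branches, linearized or not, are positively homogeneous in the input. Let $\Pi$ be the orthogonal projection onto
$$\mathcal S=\mathrm{span}\{\phi_1(x_1^{(i)})\}_{i\in\mathcal M_1}\oplus\mathrm{span}\{\phi_2(v)\}_v .$$
Then $\bar L$ is convex, $\bar L(\vartheta)=\bar L(\Pi\vartheta)$, and every stochastic gradient of the linearized model lies in $\mathcal S$.

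Unless we condition explicitly, probabilities include one independent test example. With high probability all training inputs and the test input satisfy $\|x_1\|,\|x_2\|\le2$, and we work on this event. At these inputs every gradient of $f$ has norm at most $2$, and each of its rows has norm at most $2/\sqrt m$.

The analysis has three steps. We minimize $\bar L$ explicitly (Lemma 12), show that the network reaches the minimizer (Lemma 13), and identify its test predictions with a ridge regression (Lemma 14).

## Appendix B. Toolbox of Lemmas and Concentrations

In this appendix we need only that the learning rates sum to at most a deterministic $S\ge1$ with $m\ge(dS/\tau_0)^8$. The first two lemmas are standard [6, 13].

**Lemma 9** *Let $\varepsilon_m=4m^{-1/8}$. With high probability, the following holds for every possible iterate $U$. On the training inputs, the test input and the three inputs $(0,v)$, we have $|f_U-f^{\rm lin}_\vartheta|\le\varepsilon_m$. Every stochastic gradient is within $\varepsilon_m$ of its linearized counterpart.*

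**Proof** Each row moves by at most $2S/\sqrt m$. A neuron $j$ that reads a block $x_k\ne0$ can therefore change its activation only if $|[U_0]_jx_k|\le2S\|x_k\|/\sqrt m$. This has probability at most $2S/(\tau_0\sqrt m)$. By Markov's inequality, on each of the $N+4$ inputs at most a fraction $m^{-1/4}$ of the neurons can change, except with probability $2(N+4)S/(\tau_0m^{1/4})=o(1)$.

A neuron that changes has preactivation at most $4S/\sqrt m$ in absolute value. Hence $|f_U-f^{\rm lin}_\vartheta|\le4Sm^{-1/4}\le\varepsilon_m$ and $\|\nabla f_U-\phi\|\le2m^{-1/8}$. Since $|\ell'|\le1$ and $\ell''\le1/4$, the stochastic gradients differ by at most $2m^{-1/8}+2Sm^{-1/4}\le\varepsilon_m$. ∎

**Lemma 10** *With high probability, the Gram matrix of the three vectors $\phi_2(v)$ has least eigenvalue $\Omega(r)$.*

**Proof** For coefficients $(c_0,c_+,c_-)$ on $(z,z+\zeta,z-\zeta)$,
$$\Big\|\sum_vc_v\phi_2(v)\Big\|^2=\frac1m\sum_{j>m/2}\Big\|\sum_vc_v\mathbb 1([V_0]_jv\ge0)\,v\Big\|^2 .$$
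A neuron is active only on $z+\zeta$ with probability $\arctan(r)/(2\pi)$, and likewise for $z-\zeta$. It is active on all three directions with probability $1/2-o(1)$. With high probability each of these patterns occurs $\Omega(mr)$ times. The sum is then at least
$$\Omega(r)\big(c_+^2+c_-^2+(c_0+c_++c_-)^2\big)=\Omega(r)\|c\|^2 .\qquad∎$$

The next lemma is a version of El Karoui's approximation [7]. For an example with $x_1\neq0$, put $b=(s,\sqrt{2/\pi}\,y,\xi)\in\mathbb R^{d+1}$. Let $B$ have rows $b_i$ for $i\in\mathcal M_1$. Give the index $0$ to a test example with $x_1\ne0$, and set
$$K_{ij}=8y_iy_j\langle\phi_1(x_1^{(i)}),\phi_1(x_1^{(j)})\rangle,\qquad K=(K_{ij})_{i,j\in\mathcal M_1},\qquad K^\circ=I+BB^T/d .$$

**Lemma 11** *We have $\|K-K^\circ\|_{\rm op}=o_P(1)$. If $c$ is independent of the test example and $\|c\|=O_P(\sqrt d)$, then $\sum_ic_iK_{0i}=b_0^TB^Tc/d+o_P(1)$.*

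**Proof** Put $a_i=s_iw^\star+\xi_i$. The Gaussian orthant formula and Hoeffding's inequality give, with high probability for all pairs,
$$K_{ij}=\frac{\langle a_i,a_j\rangle}d\left(1+\frac2\pi y_iy_j\arcsin\frac{\langle a_i,a_j\rangle}{\|a_i\|\|a_j\|}\right)+\tilde O(m^{-1/2}).$$
Let $e_i=\xi_i/\|\xi_i\|$. With high probability $s_i=\tilde O(1)$, $\|\xi_i\|^2/d=1+\tilde O(d^{-1/2})$ and $\langle e_i,e_j\rangle=\tilde O(d^{-1/2})$ for all $i\ne j$. Thus $K_{ii}=K^\circ_{ii}+\tilde O(d^{-1/2})$.

For $i\ne j$, both $\langle a_i,a_j\rangle/d$ and the arcsine equal $\langle e_i,e_j\rangle+\tilde O(1/d)$. Therefore
$$K_{ij}=\frac{\langle b_i,b_j\rangle}d+\frac2\pi y_iy_jH_{ij}+\tilde O(d^{-3/2}),\qquad H_{ij}=\langle e_i,e_j\rangle^2-\frac1{d-1}. \tag{3}$$
The moments of the uniform law on the sphere give $\mathbb EH_{ij}^4=O(d^{-4})$ for $i\neq j$. For $j\notin\{i,k\}$, they also give
$$\mathbb E_{e_j}[H_{ij}H_{jk}]=\frac{2}{d^2-1}H_{ik}. \tag{4}$$

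Let $H$ be the training matrix $(H_{ij})$ with its diagonal set to zero. In $\mathbb E\operatorname{tr}H^4$, each term with four distinct indices is $O(d^{-6})$ by (4). The other $O(n^3)$ terms are each $O(d^{-4})$ by Hölder's inequality. Hence $\mathbb E\operatorname{tr}H^4=O(1/d)$ and $\|H\|_{\rm op}=o_P(1)$. The remainders in (3) have operator norm $\tilde O(nd^{-3/2})=o(1)$, which proves the first claim.

For the second claim, the remainders contribute $\|c\|_1\tilde O(d^{-3/2})=o_P(1)$. By (4),
$$\mathbb E_{e_0}\Big(\sum_ic_iy_iH_{0i}\Big)^2\le\frac{2}{d^2-1}\,(1+\|H\|_{\rm op})\|c\|^2=o_P(1).\qquad∎$$

## Appendix C. Proof of Theorem 4

The three lemmas below hold both for fixed $\delta$ and for $\delta\to0$. Write $\Lambda=d/\delta$.

### C.1. The Minimizer

Let $G_v>0$ be the unique solution of
$$\sum_{i\in I_v}\alpha_i\varphi(\alpha_iG_v)=\delta\sum_{i\in I_v}\alpha_i . \tag{5}$$
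With high probability all nonzero amplitudes are at least $N^{-2}$. Since $\varphi$ is decreasing and $\varphi(M)=\delta$, we then have $M\le G_v\le N^2M$.

**Lemma 12** *With high probability, $\bar L$ has a unique minimizer $\vartheta^\star$ in $\mathcal S$, determined by*
$$y_v\,g^{\rm lin}_{\vartheta^\star}(v)=G_v,\qquad y_i\,h^{\rm lin}_{\vartheta^\star}(x_1^{(i)})=M-\alpha_iG_{v_i}\quad(i\in\mathcal M_1). \tag{6}$$
*For an absolute constant $c_1$ and $\lambda=\Lambda^{-c_1}$, we also have $\|\vartheta^\star\|\le1/\lambda$ and*
$$\bar L(\vartheta)-\bar L(\vartheta^\star)\ge\lambda\min\{D^2,D\},\qquad D=\|\Pi\vartheta-\vartheta^\star\|. \tag{7}$$

**Proof** Use the coordinates
$$\gamma_v=y_vg^{\rm lin}_\vartheta(v),\qquad \mu_i=y_ih^{\rm lin}_\vartheta(x_1^{(i)})+\alpha_i\gamma_{v_i}\quad(i\in\mathcal M_1).$$
By Lemmas 10 and 11, the map from $\vartheta\in\mathcal S$ to the $n+3$ branch outputs is an affine bijection with least singular value $\Omega(\sqrt r)$. The further change to $(\mu,\gamma)$ has an inverse of norm at most $1+\sqrt N$. So $\vartheta\mapsto(\mu,\gamma)$ is an affine bijection with least singular value at least $d^{-O(1)}$.

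In these coordinates the loss separates:
$$N\bar L=\sum_{i\in\mathcal M_1}\bar\ell(\mu_i)+\sum_v\sum_{i\in I_v}\bar\ell(\alpha_i\gamma_v).$$
Its unique minimizer is $\mu_i=M$, $\gamma_v=G_v$, which is (6). Each initial branch output has second moment $O(\tau_0^2)$, because the signs of the $u_j$ are independent. Together with $G_v\le N^2M$, this gives $\|\vartheta^\star\|\le\Lambda^{O(1)}$.

At the minimizer, the second derivative of $N\bar L$ in $\mu_i$ is $\delta(1-\delta)$. Since $\ell''\ge\varphi/2$ on $[0,\infty)$, equation (5) shows that the second derivative in $\gamma_v$ is at least
$$\frac12\sum_{i\in I_v}\alpha_i^2\varphi(\alpha_iG_v)\ge\frac{\delta}{2N^4}.$$
As $|\ell'''|\le\ell''$, these derivatives change by a factor of at most $e$ within distance $1$. Hence $\bar L$ grows quadratically, with coefficient $\delta/(4eN^5)$, on the unit ball around the minimizer in the coordinates $(\mu,\gamma)$. By convexity it grows at least linearly outside that ball. Changing coordinates back gives (7). ∎

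### C.2. Convergence After an Arbitrary First Phase

**Lemma 13** *With high probability, the final iterate of LNSGD-C satisfies $\|\vartheta-\vartheta^\star\|\le1/\Lambda$. Consequently $|f_U-f^{\rm lin}_{\vartheta^\star}|\le3/\Lambda$ on the inputs of Lemma 9.*

**Proof** Condition on the training data, the initialization and Phase 1, and count time from the start of Phase 2. Put $D_t=\|\Pi\vartheta_t-\vartheta^\star\|$ and $\Phi_t=\cosh D_t-1$. Then $D_0\le1/\lambda+2S_1$.

The Hessian of $w\mapsto\cosh\|w\|$ has norm $\cosh\|w\|$. Each step has length at most $2\eta_2$, and by Lemma 9 its conditional mean is within $\eta_2\varepsilon_m$ of $-\eta_2\nabla\bar L(\vartheta_t)$. Convexity and (7) give
$$\langle\Pi\vartheta_t-\vartheta^\star,\nabla\bar L(\vartheta_t)\rangle\ge\lambda\min\{D_t^2,D_t\}.$$
By Taylor's theorem and $\cosh(D+2\eta_2)\le2\cosh D$,
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\eta_2\lambda\min\{D_t,1\}\sinh D_t+\eta_2(\varepsilon_m+4\eta_2)\cosh D_t .$$

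Now $\cosh D-1=\tanh(D/2)\sinh D\le\min\{D,1\}\sinh D$. Also $\varepsilon_m+4\eta_2\le\lambda/2$ when $C$ is large. Thus
$$\mathbb E_t\Phi_{t+1}\le(1-\eta_2\lambda/2)\Phi_t+\eta_2(\varepsilon_m+4\eta_2).$$
Iterating and using Assumptions 1 and 3,
$$\mathbb E\Phi_T\le\exp\Big(\frac1\lambda+2S_1-\frac{\lambda\eta_2T}2\Big)+\frac{2(\varepsilon_m+4\eta_2)}\lambda\le\Lambda^{-4}.$$
Since $D_T^2\le2\Phi_T$, with high probability $D_T\le1/(2\Lambda)$.

In both phases the linearized gradients lie in $\mathcal S$. Therefore $\|(I-\Pi)\vartheta_T\|\le S\varepsilon_m\le1/(2\Lambda)$. The last claim follows from Lemma 9 and $\|\phi\|\le2$. ∎

Since $G_v\ge M>3/\Lambda$, equation (6) and homogeneity show that the final network classifies all training examples correctly. It also classifies correctly every test example with $x_1=0$.

### C.3. Generalization

Put $\Gamma=\max_vG_v$. For an example with $x_1\ne0$, let
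$$\Delta=\frac{M-\alpha G_v}{\Gamma}\in[-1,1].$$
Let $\mathbb E'$ average over a fresh example with $x_1\neq0$, holding the three numbers $G_v$ fixed. Define
$$\theta_d=\frac{\omega\bar s}{1+2\omega\bar s}\mathbb E'\Delta,\qquad \beta_d=\frac{2\omega}{\pi+2\omega}\mathbb E'[y\Delta],\qquad \sigma_d^2=\nu\,\mathbb E'(\Delta-\theta_ds-\beta_dy)^2 .$$

**Lemma 14** *On a test example with $x_1\ne0$, the final network satisfies*
$$\frac{yf_U(x)}\Gamma=\frac{\alpha G_v}\Gamma+\theta_ds+\beta_dy+\sigma_dZ+o_P(1),$$
*where $Z\sim\mathcal N(0,1)$ is independent of the training run and of $(s,y,\alpha,v)$.*

**Proof** We first reduce to ridge regression, following the idea of [16]. We then evaluate the regression by a resolvent calculation of the kind used in [5].

*Reduction.* Let $\mathbf\Delta=(\Delta_i)_{i\in\mathcal M_1}$ and $\mathbf h=(y_ih_{W_0}(x_1^{(i)}))_{i\in\mathcal M_1}$. By (6),
$$\frac{y\,h^{\rm lin}_{\vartheta^\star}(x_1)}\Gamma=\frac{y\,h_{W_0}(x_1)}\Gamma+\sum_ic_iK_{0i},\qquad c=K^{-1}(\mathbf\Delta-\mathbf h/\Gamma).$$
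Since $\Gamma\ge M$ is bounded below, the first term is $O_P(\tau_0)$ and $\|\mathbf h\|/\Gamma=o_P(\sqrt d)$. Put $c^\circ=(K^\circ)^{-1}\mathbf\Delta$. Lemma 11 and $K^\circ\succeq I$ give $\|c^\circ\|\le\sqrt n$ and $\|c-c^\circ\|=o_P(\sqrt d)$.

We have $\mathbb E[b_0b_0^T]\preceq4I$ and $\|B\|_{\rm op}=O_P(\sqrt d)$, so $b_0^TB^T(c-c^\circ)/d=o_P(1)$. Lemmas 11 and 13 now yield
$$\frac{yf_U(x)}\Gamma=\frac{\alpha G_v}\Gamma+\langle\hat w,b_0\rangle+o_P(1),\qquad \hat w=\frac{B^Tc^\circ}d=\arg\min_w\big\{\|\mathbf\Delta-Bw\|^2+d\|w\|^2\big\}.$$

*Evaluation.* Split $B=[B_1,\Xi]$, where $B_1$ holds the first two columns, and split $\hat w=(\hat w_1,\hat w_\perp)$ accordingly. Let $R=(I+\Xi\Xi^T/d)^{-1}$. Minimizing first over $w_\perp$ gives
$$\hat w_1=\Big(I_2+\frac{B_1^TRB_1}d\Big)^{-1}\frac{B_1^TR\mathbf\Delta}d,\qquad \|\hat w_\perp\|^2=\frac{(\mathbf\Delta-B_1\hat w_1)^T(R-R^2)(\mathbf\Delta-B_1\hat w_1)}d. \tag{8}$$

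Condition on $\mathcal M_1$ and on the examples outside it. This fixes the $G_v$ and leaves the other examples i.i.d. The matrix $\Xi$ is an $n\times(d-1)$ standard Gaussian matrix, independent of $(B_1,\mathbf\Delta)$. The Marchenko–Pastur theorem [18] says that its normalized spectrum converges, with
$$\frac1d\operatorname{tr}\Big(tI+\frac{\Xi\Xi^T}d\Big)^{-1}\to\omega(t)=\frac{\psi-1-t+\sqrt{(1-\psi+t)^2+4\psi t}}{2t}\qquad(t>0).$$
Hence $\operatorname{tr}R/d\to\omega(1)=\omega$ and $\operatorname{tr}(R-R^2)/d\to\omega(1)+\omega'(1)=\nu$.

Let $A$ be $R$ or $R-R^2$. Its norm is at most $1$, and its law is invariant under orthogonal conjugation. Given its spectrum, its quadratic form at an independent unit vector has mean $\operatorname{tr}A/n$ and variance at most $2/n$. By polarization, for any columns $a,a'$ of $[B_1,\mathbf\Delta]$,
$$\frac{a^TAa'}d=\frac{\langle a,a'\rangle}n\cdot\frac{\operatorname{tr}A}d+o_P(1).$$
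The averages $\langle a,a'\rangle/n$ concentrate by Chebyshev's inequality, uniformly in the $G_v$ because $|\Delta|\le1$. As $s$ is independent of $(y,\Delta)$, we obtain
$$\frac{B_1^TRB_1}d=\omega\begin{pmatrix}2\bar s&0\\0&2/\pi\end{pmatrix}+o_P(1),\qquad \frac{B_1^TR\mathbf\Delta}d=\omega\begin{pmatrix}\bar s\,\mathbb E'\Delta\\ \sqrt{2/\pi}\,\mathbb E'[y\Delta]\end{pmatrix}+o_P(1).$$
Substituting in (8) gives $\hat w_1=(\theta_d,\sqrt{\pi/2}\,\beta_d)+o_P(1)$ and $\|\hat w_\perp\|=\sigma_d+o_P(1)$. Finally, $\langle\hat w_\perp,\xi\rangle=\|\hat w_\perp\|Z$ with $Z$ as in the statement. ∎

By Markov's inequality, the conditional probability, given the training run, that the $o_P(1)$ term exceeds any fixed constant is itself $o_P(1)$. Lemma 14 therefore controls the random variable $\mathrm{Err}$.

**Proof of Theorem 4** The training error was handled in Appendix C.2. For fixed $\delta$, the law of large numbers and strict monotonicity in (5) give $G_v\to G$ for each $v$. Thus $\Delta$ converges to $\rho-\alpha'$, which is independent of $y$, and $(\theta_d,\beta_d,\sigma_d)\to(\theta,0,\sigma)$. We have $\sigma^2\ge\nu\operatorname{Var}\alpha'>0$, so the limiting margins have no atom at zero. Lemma 14 gives both conditional errors in (2). Examples with $x_1=0$ contribute no error. ∎

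## Appendix D. Proof of Theorem 5

**Monotonicity.** We use the comparison of certainty equivalents due to Pratt [20]. Let $\tilde\alpha$ have density $2a$ on $[0,1]$. Since $\varphi(u)=(1-\tanh(u/2))/2$, equation (1) reads
$$\tanh(\rho G/2)=\mathbb E\tanh(\tilde\alpha G/2)=1-2\delta .$$
So $G$ decreases continuously from $\infty$ to $0$ as $\delta$ increases from $0$ to $1/2$.

Take $G'>G$, with corresponding ratio $\rho'$, and define $\chi$ by $\chi(\tanh(aG/2))=\tanh(aG'/2)$. Its derivative is
$$\frac{G'\cosh^2(aG/2)}{G\cosh^2(aG'/2)},$$
which decreases strictly in $a>0$. Hence $\chi$ is strictly concave, and Jensen's inequality gives
$$\tanh(\rho'G'/2)=\mathbb E\chi(\tanh(\tilde\alpha G/2))<\chi(\tanh(\rho G/2))=\tanh(\rho G'/2).$$
Thus $\rho'<\rho$, so $\rho$ increases strictly in $\delta$.

As $G\to0$, we have $\rho\to\mathbb E\tilde\alpha=2/3$. As $G\to\infty$,
$$\delta=\frac2{G^2}\int_0^Gu\varphi(u)\,du\sim\frac{\pi^2}{6G^2}, \tag{9}$$
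so $M\sim2\log G$ and $\rho\to0$. The threshold solves the equality in (9) with $G=2M$ and $\delta=\varphi(M)$. Numerically, $M\approx3.17$ and $\delta^\star\approx0.040$.

**The limit $p\to0$.** We have $\omega\to\infty$ and $\nu\sim1/\psi$. For any amplitude law it follows that
$$\theta\to\theta_0=\frac{\rho-\mathbb E\alpha}2,\qquad \sigma\to0. \tag{10}$$
For the standard law $\theta_0=(2\rho-1)/4$. Using $\mathbb Es^2=2\bar s$, we also get
$$\sigma^2\sim\frac{2pV_0}{1-q},\qquad V_0=\mathbb E(\rho-\alpha-\theta_0s)^2=\frac1{12}+\frac{(2\rho-1)^2}8\Big(1-\sqrt{2/\pi}\Big).$$

If $0\le\rho<1/2$, then $\theta_0<0$. The two probabilities in (2) tend to $1$ and to $\Pr[\alpha<|\theta_0|s]$, which proves (a).

If $\rho>1/2$, then $\theta>0$ for small $p$. Since $s\ge1$, for every $\varepsilon>0$,
$$p\Pr[s\le1+\varepsilon]\Pr[Z>(1+\varepsilon)\theta/\sigma]\le\mathcal E(\rho,p)\le\Pr[Z>\theta/\sigma].$$
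Apply $\log\Pr[Z>u]\sim-u^2/2$ and then let $\varepsilon\to0$. This gives $p\log(1/\mathcal E)\to(1-q)\theta_0^2/(4V_0)$, which is the expression in (b). It increases in $\rho$, and letting $\rho\to2/3$ gives the supremum. ∎

## Appendix E. Proof of Theorem 6

**Training loss.** The training error is zero by Appendix C.2. All margins at $\vartheta^\star$ are positive, and $\ell\le\bar\ell$ on $[0,\infty)$. Comparing $\vartheta^\star$ with the point $\mu_i=M$, $\gamma_v=\delta^{-1/2}$ gives
$$\hat L(U)\le\bar L(\vartheta^\star)+\frac3\Lambda\le\bar\ell(M)+\frac1N\sum_{i\notin\mathcal M_1}\bar\ell(\alpha_i/\sqrt\delta)+\frac3\Lambda .$$
The right side has expectation $O(\sqrt\delta)$.

**The target margin is negligible.** Fix $a\in(0,1)$. With high probability, the amplitudes below $a$ carry at least a fraction $a^2/2$ of $\sum_{i\in I_v}\alpha_i$. Then (5) gives $\delta\ge(a^2/4)e^{-aG_v}$, so $M\le aG_v+\log(4/a^2)$. Since $G_v\ge M\to\infty$ and $a$ is arbitrary, $M/\Gamma=o_P(1)$.

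**Proof of (a).** Put
$$A_+=\frac{G_z}\Gamma,\qquad A_-=\frac{G_{z+\zeta}+G_{z-\zeta}}{2\Gamma},\qquad A=\max\{A_+,A_-\}\ge\frac12 .$$
With constants depending only on $q$, the coefficients in Lemma 14 satisfy $\sigma_d=O(\sqrt p)$ and
$$\theta_d=-\frac{A_++A_-}8+O(p)+o_P(1),\qquad \beta_d=-\frac{A_+-A_-}4+O(p)+o_P(1).$$
Choose a label $y$ with $A_y=A$. Since $s\ge1$,
$$\frac{(A_++A_-)s}8+\frac{y(A_+-A_-)}4\ge\frac{A_++A_-+|A_+-A_-|}8=\frac A4 .$$
A test example with both features and this label is therefore misclassified whenever $\alpha G_v/\Gamma\le0.24A$, unless the remaining terms exceed $0.005$. That exception has conditional probability at most $\varepsilon(p)+o_P(1)$, where $\varepsilon(p)\to0$ as $p\to0$.

Given this label, $G_v/\Gamma$ takes one or two equally likely values with mean $A$. Hence
$$\Pr[\alpha G_v/\Gamma\le0.24A\mid y]=\mathbb E_v\min\{1,\,0.24A\Gamma/G_v\}\ge0.24 .$$
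Indeed, if one of the minima equals $1$, the mean is at least $1/2$. Otherwise Jensen's inequality applies. The label has probability $1/2$, so
$$\mathrm{Err}\ge(1-p-q)(0.12-\varepsilon(p))-o_P(1).$$
For small $p$ this exceeds $(1-q)/9$ with high probability.

**Proof of (b).** By (9), $G=\Theta(\delta^{-1/2})=o(N)$. For fixed $c>0$, the variable $\alpha\varphi(c\alpha G)$ has mean asymptotic to $\delta/(2c^2)$ and second moment $O(G^{-3})$. Its average over $I_v$ thus has relative variance $O(G/N)=o(1)$. Taking $c$ on either side of $1$ in (5) shows that $G_v/G\to1$ in probability.

Since also $M/\Gamma=o_P(1)$, the proof of Theorem 4 applies with $\rho=0$. The limit as $p\to0$ was computed in Appendix D. ∎

## Appendix F. Proof of Theorem 7

We use a comparison argument in the style of Ji and Telgarsky [12]. Here $\bar L$ is defined with $\delta=0$. Let $A=\log(8/\epsilon)$, and let $\alpha_{\min}$ be the least nonzero amplitude, so that $1/\alpha_{\min}=O_P(N)$. By Lemmas 10 and 11, there is $\vartheta^\circ\in\mathcal S$ with
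$$y_ih^{\rm lin}_{\vartheta^\circ}(x_1^{(i)})=A\ \ (i\in\mathcal M_1),\qquad y_vg^{\rm lin}_{\vartheta^\circ}(v)=A/\alpha_{\min},\qquad \|\vartheta^\circ\|=O_P(AN/\sqrt r).$$
All its training margins are at least $A$, so $\bar L(\vartheta^\circ)\le\epsilon/8$.

**Stopping.** Condition on the training data and the initialization. Follow the run until $\hat L\le\epsilon$ or the learning rates sum to at least $d^3/\epsilon^2$. Lemma 9 applies with $S=1+d^3/\epsilon^2$. Let $\hat g_t$ be the stochastic gradient. Convexity and Lemma 9 give
$$\langle\vartheta_t-\vartheta^\circ,\mathbb E_t\hat g_t\rangle\ge\hat L(U_t)-\frac\epsilon8-\varepsilon_m(1+2S+\|\vartheta^\circ\|)\ge\hat L(U_t)-\frac\epsilon4 .$$
Since $\varphi^2\le\varphi\le\ell$, we have $\mathbb E_t\|\hat g_t\|^2\le4\hat L(U_t)$. As $\eta_t\le1/4$, before stopping we have
$$\mathbb E_t\|\vartheta_{t+1}-\vartheta^\circ\|^2\le\|\vartheta_t-\vartheta^\circ\|^2-\eta_t\epsilon/2 .$$
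Optional stopping yields
$$\mathbb E\|\vartheta-\vartheta^\circ\|^2+\frac\epsilon2\,\mathbb E\sum_t\eta_t\le\|\vartheta^\circ\|^2=O_P(A^2d^{11/4})=o_P(d^3/\epsilon).$$
With high probability the loss target is therefore reached first, and at that time $\|\vartheta\|=O_P(AN/\sqrt r)$.

**Test error.** At the stopping time each example has loss at most $N\epsilon\le\sqrt\epsilon$, and hence margin at least $A/3$ for large $d$. Each $I_v$ contains an amplitude of size $O_P(1/N)$. So $\gamma_v=y_vg_V(v)$ is positive and $AN/\gamma_v=O_P(1)$.

On the other hand, $\mathbb E[x_1x_1^T]\preceq4I/d$ and the ReLU is $1$-Lipschitz. Therefore
$$\|h_W-h_{W_0}\|_{L^2}\le\frac2{\sqrt d}\sum_j|u_j|\,\|W_j-[W_0]_j\|\le\frac{2\|\vartheta\|}{\sqrt d}=O_P(ANd^{-1/8}).$$
Also $h_{W_0}(x_1)=o_P(1)$. Thus $h_W(x_1)/\gamma_v=o_P(1)$, and a test example with $x_2\ne0$ has margin $\gamma_v(\alpha+o_P(1))$. The error on such examples is $o_P(1)$, and the remaining examples have probability $p$. ∎

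## Appendix G. Proof of Theorem 8

Put $a=\varepsilon/4$ and $c=(1-\varepsilon)a/\mathbb E\alpha$. Equation (1) gives
$$c\,\varphi(aG)\le\varphi(M)\le\varphi(aG).$$
As $\delta\to0$ we have $G\ge M\to\infty$, so $M=aG+O(1)$ and $\rho\to a$. The limit $\theta_0$ in (10) then tends to $-\varepsilon(1-a)/2$, which is less than $-a$.

Fix $\delta$ small enough that $\theta_0<-a$. Since $s\ge1$, we have $a+\theta_0s<0$ always. By (2) and (10),
$$\liminf_{p\to0}\mathcal E(\rho(\delta),p)\ge(1-q)\Pr[\alpha=a]=(1-\varepsilon)^2\ge1-2\varepsilon .\qquad∎$$
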